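# The Łojasiewicz refinement of the Maximum Principle with mixed equality constraints: a proof under componentwise convexity and counterexamples without it

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pontryagin Maximum Principle (PMP) holds for continuous dynamics that are differentiable, with an integrable calmness bound, only at the points of the optimal process. This is the Łojasiewicz refinement, and it is known to tolerate inequality state constraints. We ask whether it tolerates a mixed equality constraint $h(t,x,v,w)=0$ with $D_wh$ invertible along the optimal process. In general it does not: we give a counterexample with locally Lipschitz semialgebraic data in which every free control $v$ generates exactly one trajectory. We prove that the refinement does hold if the solutions $w$ near the optimal one obey a calmness bound and a convexity condition on their connected subsets. The theorem allows state constraints and Lipschitz costs and endpoint functions, and is expressed in terms of the Michel–Penot subdifferential. For Mayer problems with dynamics $f_0+B\phi(w)$, where $\phi$ is a given $C^1$ map that is nowhere locally constant, the convexity condition can be dropped throughout the class if and only if the range of $\phi$ lies on a line. The construction also shows that Peano's theorem fails in the plane for $\dot y=\Phi(t,y,\dot y)$ with $\Phi$ bounded and continuous.

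*Keywords:* Optimal control; Pontryagin Maximum Principle; Mixed constraints; Differential-algebraic equations; Topological degree; Subdifferential

## 1. Introduction

This paper is concerned with first order necessary conditions for the problem

$$
\begin{cases}
\text{Minimize } \psi_0(x(T))+\int_S^T L(t,x(t),v(t),w(t))\,dt \quad\text{subject to}\\
\dot x(t)=f(t,x(t),v(t),w(t)),\quad h(t,x(t),v(t),w(t))=0\quad\text{a.e. } t\in I=[S,T],\\
x(S)=x_0\in\mathbb R^n,\quad v(t)\in U(t)\subset\mathbb R^m,\quad w(t)\in\mathbb R^k,\\
\psi_j(x(T))\le0,\ j=1,\dots,m_1,\qquad \varphi_j(x(T))=0,\ j=1,\dots,m_2,\\
g_j(t,x(t))\le0,\ j=1,\dots,m_3,\ \text{for all } t\in I,
\end{cases}\tag{P}
$$

where $h$ takes values in $\mathbb R^k$. The control has a free part $v$ and a part $w$ that is tied to the state. A constraint $h(t,x,u)=0$ takes this form after the substitution $u=u_0+Mw$, $v=(u_0,M)$. Mixed inequalities lead to it through slack variables, and state equalities through differentiation in $t$. Put

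$$
F=(f,L),\qquad H_\lambda(t,x,v,w,p)=p\cdot f(t,x,v,w)-\lambda L(t,x,v,w),
$$
$$
Z(t,x,v)=\{w\in\mathbb R^k: h(t,x,v,w)=0\}.
$$

Without the mixed constraint, very little smoothness is needed. Following Łojasiewicz, Sussmann [25] showed that the PMP requires the derivative of the dynamics only for the optimal control value and only at the optimal state. Arutyunov and Vinter [3] derived this from a finite-dimensional multiplier rule of the kind found by Halkin [16]. Inequality state constraints were added by Sussmann [26] and by Shvartsman [24]. The latter paper, which is our starting point, also admits Lipschitz costs and endpoint functions, by way of Ioffe's multiplier rule [17]. In these problems the differential equation is explicit and only finitely many other equations must be met, so finite-dimensional topology can replace the implicit function theorem.

A mixed equality must be met at almost every instant. Such constraints have an extensive theory; see the survey [9] and [2,6–8,19,20]. It assumes $C^1$ or Lipschitz data. Its constraint qualifications, even when they are checked along the optimal process, control the data on a neighborhood of that process.

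One would expect the two theories to merge. For each fixed $(t,x)$ near the optimal trajectory, degree theory still solves the equation $h=0$ for $w$, and the solutions have the correct first order expansion. We show that this expectation is wrong, identify the obstruction, and prove the PMP when the obstruction is absent. The difficulty is that $Z(t,x,v)$ may contain small *connected* sets whose velocities do not form a convex set.

A *process* is a triple $(x,v,w)$, with $x$ absolutely continuous and $v,w$ measurable, that satisfies the second and third lines of (P) and has integrable running cost. It is *admissible* if it also satisfies the endpoint and state constraints.

**Definition 1.1.** An admissible process $(\bar x,\bar v,\bar w)$ is a *Pontryagin local minimizer* if, for some $\delta>0$, it has least cost among the admissible processes with

$$
\|x-\bar x\|_C+\operatorname{meas}\{t: v(t)\ne\bar v(t)\ \text{or}\ |w(t)-\bar w(t)|>\delta\}\le\delta .
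$$

Every strong local minimizer has this property. A *continuum* is a nonempty compact connected set.

**Definition 1.2.** Let $O\subset\mathbb R^k$ be bounded and open, and write $Z=Z(t,x,v)$.

- (a) $O$ is *essential* at $(t,x,v)$ if $Z\cap\partial O=\emptyset$ and the Brouwer degree $\deg(h(t,x,v,\cdot),O,0)$ is nonzero.
- (b) $O$ has *property* (C) at $(t,x,v)$ if, for every continuum $\Gamma\subset Z\cap\overline O$ and every $(\xi,\xi_0)\in\operatorname{co}F(t,x,v,\Gamma)$, there is $w\in Z\cap\overline O$ with $f(t,x,v,w)=\xi$ and $L(t,x,v,w)\le\xi_0$.

Property (C) holds, with no convexity assumption on $f$ or $L$, when $Z\cap\overline O$ is totally disconnected. More generally, it holds when the usual convexity condition of existence theory is satisfied separately on each component of $Z\cap\overline O$. In particular it holds for every $h$ when $k=1$, $f$ is affine in $w$ and $L$ is convex in $w$.

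In the hypotheses below, $\varepsilon>0$, $c\ge1$ and $\kappa\in L^1$ are fixed, and $\mathbb B$ is the closed unit ball. We write $\bar F(t)=(\bar f(t),\bar L(t))$ for $F$ along $(\bar x,\bar v,\bar w)$, and $N(t)=(\bar x(t)+\varepsilon\mathbb B)\times(\bar w(t)+\varepsilon\mathbb B)$. Hypotheses (H2)–(H4) and (H6) are imposed for a.e. $t$.

**(H1)** $f,L,h$ are continuous in $(x,w)$ and Lebesgue $\times$ Borel measurable in $(t,v)$. The graph of $U$ is Lebesgue $\times$ Borel measurable.

**(H2)** $f(t,\cdot,\bar v(t),\cdot)$ is Fréchet differentiable at $(\bar x(t),\bar w(t))$, with partial derivatives $f_x(t),f_w(t)$, and
$$
|f(t,x,\bar v(t),w)-\bar f(t)|\le\kappa(t)\bigl(|x-\bar x(t)|+|w-\bar w(t)|\bigr)\quad\text{on } N(t).
$$

**(H3)** $h(t,\cdot,\bar v(t),\cdot)$ is Fréchet differentiable at $(\bar x(t),\bar w(t))$, with partial derivatives $h_x(t),h_w(t)$, and $h_w(t)$ is invertible. Its zeros $(x,w)\in N(t)$ satisfy $|w-\bar w(t)|\le c|x-\bar x(t)|$.

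**(H4)** $L(t,\cdot,\bar v(t),\cdot)$ is Lipschitz on $N(t)$ with constant $\kappa(t)$. All $\psi_j$ and $\varphi_j$ are Lipschitz on $\bar x(T)+\varepsilon\mathbb B$.

**(H5)** All $g_j$ and $\nabla_xg_j$ are jointly continuous.

**(H6)** The open ball of radius $\varepsilon$ about $\bar w(t)$ has property (C) at $(t,x,\bar v(t))$ whenever $|x-\bar x(t)|\le\varepsilon$.

Our positive result is the following; $\partial^\circ$ denotes the Michel–Penot subdifferential.

**Theorem 1.3.** *Let $(\bar x,\bar v,\bar w)$ be a Pontryagin local minimizer for* (P) *and assume* (H1)–(H6). *Then there exist*

- (a) *numbers $\lambda_0,\dots,\lambda_{m_1}\ge0$ and $\gamma_1,\dots,\gamma_{m_2}$, with $\lambda_j\psi_j(\bar x(T))=0$ for $j\ge1$;*
- (b) *finite nonnegative Borel measures $\mu_j$ supported on $\{t:g_j(t,\bar x(t))=0\}$, with $(\lambda,\gamma,\mu)\neq0$;*
- (c) *elements $x_j^*\in\partial^\circ\psi_j(\bar x(T))$, $y_j^*\in\partial^\circ\varphi_j(\bar x(T))$ and a measurable selection $(\xi^*(t),\eta^*(t))\in\partial^\circ_{x,w}L(t,\bar x(t),\bar v(t),\bar w(t))$;*
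- (d) *a function $p$ of bounded variation and a measurable function $\nu$ satisfying*

$$
p(t)=-\sum_{j=0}^{m_1}\lambda_jx_j^*-\sum_{j=1}^{m_2}\gamma_jy_j^*
+\int_t^T\bigl(f_x^Tp-h_x^T\nu-\lambda_0\xi^*\bigr)ds-\sum_{j=1}^{m_3}\int_{[t,T]}\nabla_xg_j(s,\bar x(s))\,d\mu_j(s),\tag{1.1}
$$

$$
f_w^Tp-h_w^T\nu-\lambda_0\eta^*=0\quad\text{a.e.},\tag{1.2}
$$

*such that the following maximum condition holds for a.e. $t$. If $v\in U(t)$, and $O$ is essential at $(t,\bar x(t),v)$ and has property* (C) *at $(t,x,v)$ for all $x$ near $\bar x(t)$, then*

$$
\min_{w\in Z(t,\bar x(t),v)\cap O}H_{\lambda_0}(t,\bar x(t),v,w,p(t))\le H_{\lambda_0}(t,\bar x(t),\bar v(t),\bar w(t),p(t)).\tag{1.3}
$$

A zero at which a continuous map has an invertible derivative is isolated and has index $\pm1$. This gives the PMP in its customary form, with no continuity of derivatives.

**Corollary 1.4.** *Assume* (H1)–(H5) *at a Pontryagin local minimizer. Suppose that for a.e. $t$, all $v\in U(t)$ and all $x\in\bar x(t)+\varepsilon\mathbb B$, the map $h(t,x,v,\cdot)$ has an invertible derivative at each of its zeros. Then the conclusions of Theorem 1.3 hold, and for a.e. $t$ the pair $(\bar v(t),\bar w(t))$ maximizes $H_{\lambda_0}(t,\bar x(t),\cdot,\cdot,p(t))$ over all $v\in U(t)$, $w\in Z(t,\bar x(t),v)$.*

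Taking $h=w$ and data independent of $w$, one recovers the main theorem of [24], without its assumption that trajectories are unique. For smooth data, (1.3) also applies at some controls outside the closure of the regular ones, which is the set used in [2]; see Example 5.3. The results of [6,19,20] for nondifferentiable Lipschitz dynamics are not contained in Theorem 1.3.

Hypothesis (H6) has no counterpart in the $C^1$ theory, where the nearby zero is unique. It cannot be replaced by existence and uniqueness of trajectories.

**Theorem 1.5.** *There is a problem* (P) *with $n=4$, $k=2$ and locally Lipschitz semialgebraic data, in which every measurable selection $v$ of $U$ generates exactly one process, and which has a global minimizer that satisfies* (H1)–(H5) *but violates the conclusion of Theorem 1.3.*

The next theorem determines the nonlinearities for which (H6) is superfluous.

**Theorem 1.6.** *Let $\phi:\mathbb R^k\to\mathbb R^d$ be $C^1$ and nonconstant on every nonempty open set. Consider the problems* (P), *of any state dimension, with $L=0$ and*
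$$
f(t,x,v,w)=f_0(t,x,v)+B(t,x,v)\phi(w).
$$
*The following are equivalent.*

- (i) *In every such problem, the conclusion of Theorem 1.3 holds at every Pontryagin local minimizer that satisfies* (H1)–(H5).
- (ii) *The range of $\phi$ is contained in a straight line.*

Thus, for Mayer problems affine in $w$, hypotheses (H1)–(H5) suffice with one mixed equality and do not suffice with two. For $\phi(w)=(w,w^2)$ they do not suffice even with one.

As in [3,24], the proof of Theorem 1.3 produces comparison processes that meet all constraints exactly. However, a family of needle variations no longer defines a map to which a multiplier rule could be applied. We proceed in two steps.

The first step selects continua of zeros of $h$ so that their convexified velocities depend upper semicontinuously, in the weak topology of $L^1$, on a parameter. It iterates Fryszkowski's selection theorem [11]. Essential components go back to Kinoshita [18]. Bielawski and Górniewicz [4] used essential fixed points to solve implicit differential equations when the fixed point sets are zero-dimensional; see also [14,23]. Olech [22] combined convex and nonconvex existence theory in a different way.

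The second step finds the multipliers, the variation and the trajectory together, as one fixed point. Letting the multipliers maximize the violation of the constraints is a device borrowed from equilibrium theory [1]. The variations are spread over time in the manner of chattering controls [12].

Section 2 contains the selection result and Section 3 the first order estimates. Theorem 1.3 is proved in Section 4, and Theorems 1.5 and 1.6 in Section 5. A measurability lemma is given in Appendix A.

## 2. Michel–Penot subdifferential and selection of continua

Let $\psi$ be Lipschitz near $z\in\mathbb R^d$. Its Michel–Penot subdifferential [21] is the nonempty compact convex set $\partial^\circ\psi(z)$ with support function

$$
d^\circ\psi(z,y)=\sup_{e}\limsup_{s\downarrow0}s^{-1}\bigl[\psi(z+s(y+e))-\psi(z+se)\bigr].
$$

We need one standard property.

**Proposition 2.1.** *As $y\to0$,*
$$
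-d^\circ\psi(z,-y)-o(|y|)\le\psi(z+y)-\psi(z)\le d^\circ\psi(z,y)+o(|y|).
$$

**Proof.** Take $e=0$ in the definition of $d^\circ\psi(z,y)$, and $e=y$ in that of $d^\circ\psi(z,-y)$. This gives both estimates along each ray. They are uniform in the direction, because the difference quotients and $d^\circ\psi(z,\cdot)$ are equi-Lipschitz on the unit sphere. $\square$

We shall use three published theorems.

**(T1)** (Fryszkowski [11].) Let $P$ be a compact metric space and $Y$ a separable Banach space. A lower semicontinuous multifunction from $P$ to $L^1(I;Y)$ with nonempty closed decomposable values has a continuous selection. A set is decomposable if, together with $u$ and $u'$, it contains $1_Eu+1_{I\setminus E}u'$ for every measurable $E$.

**(T2)** (Kakutani–Fan–Glicksberg [13].) A multifunction from a nonempty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.

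**(T3)** (Measurable projection and selection [5, Chapter III].) The projection on $I$ of a Lebesgue $\times$ Borel measurable subset of $I\times\mathbb R^d$ is Lebesgue measurable, and the subset contains the graph of a measurable function defined on that projection.

Let $\mathcal W$ be a countable family of nonempty bounded open subsets of $\mathbb R^k$ that includes all finite unions of open balls with rational centers and radii. We call $O$ essential for a continuous map $h:\mathbb R^k\to\mathbb R^k$ if $0\notin h(\partial O)$ and $\deg(h,O,0)\ne0$. This persists under perturbations of $h$ that are small on $\overline O$.

**Lemma 2.2.** *Let $O$ be essential for $h$ and let $\eta>0$. There is an essential $W\in\mathcal W$ with*
$$
h^{-1}(0)\cap O\subset W,\qquad\overline W\subset O,\qquad \max_{\overline W}|h|<\eta,
$$
*one of whose connected components is essential and belongs to $\mathcal W$.*

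**Proof.** Cover the compact set $h^{-1}(0)\cap O$ by finitely many rational balls with closures in $O\cap\{|h|<\eta\}$, and let $W$ be their union. By excision, $W$ is essential. Its components are unions of some of these balls. Their boundaries lie in $O\setminus W$, where $h\neq0$. By additivity of the degree, one component is essential. $\square$

Give $\mathcal W$ the discrete metric, and give spaces of continuous functions on $\mathbb R^k$ the topology of locally uniform convergence. A family $(u_\alpha)_{\alpha\in P}$ of measurable maps from $I$ to one of these spaces is *continuous in measure* if $\alpha_i\to\alpha$ implies $u_{\alpha_i}\to u_\alpha$ in measure.

**Proposition 2.3.** *Let $P$ be a compact metric space and $b\in L^1$. Let the families*
$$
h_\alpha:I\to C(\mathbb R^k;\mathbb R^k),\qquad F_\alpha:I\to C(\mathbb R^k;\mathbb R^d),\qquad W^0_\alpha:I\to\mathcal W
$$
*be continuous in measure. Suppose that, for each $\alpha$ and a.e. $t$, the set $W^0_\alpha(t)$ is essential for $h_\alpha(t)$ and $|F_\alpha(t)|\le b(t)$ on its closure. Then, for each $\alpha$ and a.e. $t$, one can choose a continuum $\Gamma_\alpha(t)\subset W^0_\alpha(t)$ of zeros of $h_\alpha(t)$ so that the sets*
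$$
\Sigma(\alpha)=\{\sigma\in L^1:\ \sigma(t)\in\operatorname{co}F_\alpha(t)(\Gamma_\alpha(t))\ \text{a.e.}\}
$$
*are nonempty and convex and have the following property: if $\alpha_i\to\alpha$, $\sigma_i\in\Sigma(\alpha_i)$ and $\sigma_i\to\sigma$ weakly in $L^1$, then $\sigma\in\Sigma(\alpha)$.*

**Proof.** Let $\mathcal M$ be the space of measurable maps $I\to\mathcal W$, modulo null sets, with the metric $\operatorname{meas}\{W\ne W'\}$. Identifying the elements of $\mathcal W$ with the unit coordinate vectors of $\ell^1(\mathcal W)$ makes $\mathcal M$ a closed subset of $L^1(I;\ell^1(\mathcal W))$ and doubles distances.

We construct continuous maps $\alpha\mapsto W^j_\alpha\in\mathcal M$, $j\ge1$, such that for a.e. $t$ the set $W=W^j_\alpha(t)$ satisfies

$$
W\ \text{is connected and essential for } h_\alpha(t),\qquad\overline W\subset W^{j-1}_\alpha(t),\qquad\max_{\overline W}|h_\alpha(t)|<1/j.\tag{2.1}
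$$

Suppose $W^{j-1}$ is given. Let $D(\alpha)$ consist of the elements of $\mathcal M$ whose values satisfy (2.1) a.e. For fixed $W\in\mathcal W$, the set of $t$ at which (2.1) holds is measurable. By Lemma 2.2 these sets cover almost all of $I$. Choosing at each $t$ the first suitable $W$ in an enumeration of $\mathcal W$ shows that $D(\alpha)\ne\emptyset$. The set $D(\alpha)$ is closed and decomposable, since it is defined by a pointwise condition in a discrete space.

To prove lower semicontinuity, let $\alpha_i\to\alpha$ and $W(\cdot)\in D(\alpha)$. Let $E_i$ be the set of $t$ at which $W(t)$ violates (2.1) for the parameter $\alpha_i$. Every subsequence has a further subsequence along which, for a.e. $t$, $h_{\alpha_i}(t)\to h_\alpha(t)$ and eventually $W^{j-1}_{\alpha_i}(t)=W^{j-1}_\alpha(t)$. The conditions on $h_\alpha(t)$ in (2.1) are open, so $1_{E_i}\to0$ a.e. along that subsequence. Hence $\operatorname{meas}E_i\to0$. Replacing $W(\cdot)$ on $E_i$ by any element of $D(\alpha_i)$ gives elements of $D(\alpha_i)$ that converge to $W(\cdot)$. Now (T1) supplies $W^j$.

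Define
$$
\Gamma_\alpha(t)=\bigcap_{j\ge1}\overline{W^j_\alpha(t)}.
$$
A decreasing intersection of continua is a continuum, and $h_\alpha(t)$ vanishes on this one. For $e\in\mathbb Q^d$ let $s^{j,e}_\alpha(t)$ be the maximum of $e\cdot F_\alpha(t)$ on $\overline{W^j_\alpha(t)}$. As $j\to\infty$ it decreases to the maximum on $\Gamma_\alpha(t)$. Therefore

$$
\Sigma(\alpha)=\{\sigma\in L^1:\ e\cdot\sigma\le s^{j,e}_\alpha\ \text{a.e., for all } j\ge1,\ e\in\mathbb Q^d\}.\tag{2.2}
$$

Each family $s^{j,e}_\alpha$ is continuous in measure and dominated by $|e|b$, so it is continuous in $L^1$. The inequalities in (2.2) thus pass to the limit, which proves the last assertion.

Convexity is clear. To see that $\Sigma(\alpha)\neq\emptyset$, fix a point $z(W)$ in each $W\in\mathcal W$ and put $\sigma_i(t)=F_\alpha(t)(z(W^i_\alpha(t)))$. These functions are dominated by $b$ and satisfy the inequalities in (2.2) for $j\le i$. They have a weak cluster point, and it belongs to $\Sigma(\alpha)$. $\square$

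A first consequence is an existence theorem that needs no differentiability. We state it for data independent of $v$, with $L=0$.

**Theorem 2.4.** *Let $f$ and $h$ be measurable in $t$ and continuous in $(x,w)$. Suppose that a bounded open set $O$ is essential at every $(t,x)$ and that $|f(t,x,w)|\le b(t)$ for $w\in\overline O$, where $b\in L^1$. Then there is an absolutely continuous $x$ with $x(S)=x_0$ such that, for a.e. $t$,*
$$
\dot x(t)\in\operatorname{co}f(t,x(t),\Gamma(t))\quad\text{for some continuum }\Gamma(t)\subset Z(t,x(t))\cap O .
$$
*If $O$ has property* (C) *everywhere, then $\dot x=f(t,x,w)$ and $h(t,x,w)=0$ a.e. for some measurable $w$.*

**Proof.** Include $O$ in $\mathcal W$. The arcs $\alpha$ with $\alpha(S)=x_0$ and $|\dot\alpha|\le b$ form a compact convex set $P\subset C(I;\mathbb R^n)$. In $P$, uniform convergence implies weak $L^1$ convergence of derivatives. Apply Proposition 2.3 to $h(t,\alpha(t),\cdot)$, $f(t,\alpha(t),\cdot)$ and $W^0=O$. Then apply (T2) to $\alpha\mapsto\{\alpha'\in P:\dot\alpha'\in\Sigma(\alpha)\}$. The last statement follows from (T3). $\square$

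## 3. Calculation of variations

In Sections 3 and 4 we assume (H1)–(H6). After the substitution $w\mapsto w+\bar w(t)$ we may take $\bar w\equiv0$. Put
$$
O_0=\{w:|w|<\varepsilon\},\qquad r_0=\frac{\varepsilon}{2c},\qquad R=-h_w^{-1}h_x,\qquad A=f_x+f_wR,
$$
and include $O_0$ in $\mathcal W$. Let $d^\circ L_t$ be the Michel–Penot derivative of $L(t,\cdot,\bar v(t),\cdot)$ at $(\bar x(t),0)$. The quantities $R$, $A$ and $d^\circ L_t$ are measurable in $t$, since their definitions can be written with countably many difference quotients.

**Lemma 3.1.** *For a.e. $t$ we have $\|R(t)\|\le c$ and $\|A(t)\|\le(1+c)\kappa(t)$, and the following hold for $|y|\le r_0$ and $x=\bar x(t)+y$.*

- (a) *$O_0$ is essential at $(t,x,\bar v(t))$.*
- (b) *Let $(\xi,\xi_0)\in\operatorname{co}F(t,x,\bar v(t),Z(t,x,\bar v(t))\cap O_0)$. Then $|\xi-\bar f(t)|\le(1+c)\kappa(t)|y|$. Moreover, the quantity*
$$
|\xi-\bar f(t)-A(t)y|+\bigl(\xi_0-\bar L(t)-d^\circ L_t(y,R(t)y)\bigr)^+\tag{3.1}
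$$
*is at most $4(1+c)\kappa(t)|y|$, and for fixed $t$ it is $o(|y|)$, uniformly in $(\xi,\xi_0)$.*

**Proof.** By (H3), the zeros in $\overline{O_0}$ satisfy $|w|\le c|y|\le\varepsilon/2$. So the degree on $O_0$ is defined and does not depend on $y$. For $y=0$ the only zero is $w=0$. On a small sphere about it the map is linearly homotopic, without zeros, to $h_w(t)$. The degree is therefore $\pm1$, which proves (a).

In particular, zeros in $O_0$ exist for every such $y$. Each satisfies $0=h_xy+h_ww+o(|y|+|w|)$ and $|w|\le c|y|$, and hence $w=Ry+o(|y|)$. This gives $\|R\|\le c$, and (H2) gives the bound on $A$.

The expressions estimated in (b) are convex in $(\xi,\xi_0)$. It is therefore enough to consider $(\xi,\xi_0)=F(t,x,\bar v(t),w)$ with $w$ one of these zeros. The bounds then follow from (H2) and (H4). The estimate $o(|y|)$ follows from the expansion of $w$, the differentiability of $f$ and Proposition 2.1. $\square$

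Next we describe all candidate multipliers. Let $\Pi$ be the set of $\pi=(\lambda,\gamma,\mu)$, with $\lambda_j\ge0$ and $\mu_j$ nonnegative Borel measures on $I$, such that
$$
\|\pi\|:=\sum_j\lambda_j+\sum_j|\gamma_j|+\sum_j\mu_j(I)\le1 .
$$
Let $Q$ be the set of all $q=((x_j^*),(y_j^*),\xi^*,\eta^*)$ as in Theorem 1.3(c). We use the weak\* topology for measures and the weak $L^1$ topology for $(\xi^*,\eta^*)$, which is dominated by $\kappa$. Then $\Omega=\Pi\times Q$ is nonempty, convex, compact and metrizable. The function $\|\pi\|$ is continuous on $\Pi$ because the measures are nonnegative. So is
$$
s(\pi)=\sum_{j\ge1}\lambda_j\psi_j(\bar x(T))+\sum_j\int_I g_j(t,\bar x(t))\,d\mu_j\le0 .
$$
The slackness and support conditions of Theorem 1.3 are equivalent to $s(\pi)=0$.

For $\omega=(\pi,q)\in\Omega$ write $\zeta=\sum\lambda_jx_j^*+\sum\gamma_jy_j^*$ and $a=\xi^*+R^T\eta^*$. Let $p_\omega$ be the unique bounded solution of

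$$
p(t)=-\zeta+\int_t^T(A^Tp-\lambda_0a)\,ds-\sum_j\int_{[t,T]}\nabla_xg_j(s,\bar x(s))\,d\mu_j(s).\tag{3.2}
$$

If $\nu$ is defined by (1.2), then (3.2) is exactly (1.1). For continuous $y$ put
$$
\Lambda(\omega,y)=\zeta\cdot y(T)+\lambda_0\int_Ia\cdot y\,dt+\sum_j\int_I\nabla_xg_j(t,\bar x(t))\cdot y\,d\mu_j .
$$
This function is jointly continuous on $\Omega\times C(I;\mathbb R^n)$ and is affine in $q$.

**Lemma 3.2.** *The functions $p_\omega$ are uniformly bounded, and $\omega\mapsto p_\omega$ is continuous into $L^1$. If $y$ is absolutely continuous and $y(S)=0$, then*
$$
\Lambda(\omega,y)=-\int_Ip_\omega\cdot(\dot y-Ay)\,dt.\tag{3.3}
$$

**Proof.** Write (3.2) as $p(t)=\beta_\omega(t)+\int_t^TA^Tp\,ds$. The functions $\beta_\omega$ are uniformly bounded. If $\omega_i\to\omega$, then $\beta_{\omega_i}(t)\to\beta_\omega(t)$ at every $t$ that is not an atom of one of the limit measures. Gronwall's inequality and dominated convergence give the first two assertions. For (3.3), multiply (3.2) by $\dot y(t)$, integrate over $I$ and apply Fubini's theorem. $\square$

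A *needle* is a quadruple $(E,v,W,r)$, where $E\subset I$ is measurable, $v$ is a measurable selection of $U$ on $E$, $W\in\mathcal W$ and $r>0$. We require that, for $t\in E$ and $|x-\bar x(t)|\le r$,

**(N1)** $W$ is essential and has property (C) at $(t,x,v(t))$;

**(N2)** $|F(t,x,v(t),w)-\bar F(t)|\le1/r$ for all $w\in\overline W$.

The least gain in the Hamiltonian that the needle can produce at $t\in E$ is

$$
G(\omega,t)=\min\bigl\{(p_\omega(t),-\lambda_0)\cdot\bigl(F(t,x,v(t),w)-\bar F(t)\bigr):\ |x-\bar x(t)|\le r,\ w\in Z(t,x,v(t))\cap\overline W\bigr\}.\tag{3.4}
$$

Put $G(\omega,t)=0$ outside $E$, and $\Delta(\omega)=\int_IG(\omega,t)\,dt$. By Lemma A.1, $G(\omega,\cdot)$ is measurable. By (N2) and Lemma 3.2, the map $\omega\mapsto G(\omega,\cdot)$ is continuous into $L^1$.

**Lemma 3.3.** *If the maximum condition of Theorem 1.3 fails for $p_\omega$, then $\Delta(\omega)>0$ for some needle.*

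**Proof.** For $W\in\mathcal W$ and rational $r>0$, let $Y(W,r)$ be the set of $(t,v)$ in the graph of $U$ at which (N1) and (N2) hold for all $x\in\bar x(t)+r\mathbb B$ and the minimum in (3.4) is positive. By Lemma A.1 this set is Lebesgue $\times$ Borel measurable.

Suppose (1.3) fails at $t$ for a pair $v,O$ allowed in the theorem. Apply Lemma 2.2 to $h(t,\bar x(t),v,\cdot)$ to obtain $W$ containing all its zeros in $O$. For $x$ near $\bar x(t)$ there are no zeros in the compact set $\overline O\setminus W$. For such $x$, the set $W$ is essential and inherits property (C) from $O$. By compactness, the strict inequality opposite to (1.3) also persists for $x$ near $\bar x(t)$. Hence $(t,v)\in Y(W,r)$ for small rational $r$.

The projections of the countably many sets $Y(W,r)$ thus cover a set that is not null. One of them has positive measure. Take it as $E$ and choose $v(\cdot)$ by (T3). $\square$

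## 4. The proof of the Maximum Principle

Suppose that the conclusion of Theorem 1.3 is false. We shall construct admissible processes of strictly smaller cost that are arbitrarily close to $(\bar x,\bar v,\bar w)$ in the sense of Definition 1.1.

### 4.1. A finite family of needles

Let $\Omega_1=\{\omega\in\Omega:\|\pi\|=1\}$. If $\omega\in\Omega_1$ and $s(\pi)=0$, then (a)–(d) of the theorem hold, so the maximum condition fails. By Lemma 3.3, the compact set $\Omega_1$ is covered by the open sets $\{s<0\}$ and $\{\Delta>0\}$, where $\Delta$ runs over the gains of all needles.

Choose a finite subcover, with needles $(E_i,v_i,W_i,r_i)$ and gains $G_i,\Delta_i$, $i=1,\dots,N$. Put $e_i(\omega)=\min\{1,\Delta_i(\omega)^+\}$. The function $-s+\sum e_i\Delta_i$ is continuous and positive on $\Omega_1$. Hence, for some $\delta_0>0$,

$$
-s(\pi)+\sum_{i=1}^Ne_i(\omega)\Delta_i(\omega)\ge\delta_0\quad\text{on }\Omega_1.\tag{4.1}
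$$

Fix $\tau\in(0,1/N)$. For a positive integer $M$, let $K_i(\omega)$ be the set of $t\in E_i$ such that the fractional part of $M(t-S)/(T-S)$ lies in
$$
\bigl[(i-1)\tau,\ (i-1+e_i(\omega))\tau\bigr).
$$
These sets are disjoint and each has measure at most $\tau(T-S)$. Their indicator functions depend continuously on $\omega$ in $L^1$. We choose $M=M(\tau)$ so large that

$$
\Bigl|\int_{K_i(\omega)}G_i(\omega,t)\,dt-\tau e_i(\omega)\Delta_i(\omega)\Bigr|\le\tau^2\quad\text{for all } i \text{ and all }\omega\in\Omega.\tag{4.2}
$$

To see that this is possible, consider the functional on $L^1$ that integrates over the periodic set just described and subtracts $\tau e_i\int_I$. Its norm is at most $1$. On each continuous function it tends to zero as $M\to\infty$, uniformly in $e_i\in[0,1]$. It therefore tends to zero uniformly on the compact set $\{G_i(\omega,\cdot):\omega\in\Omega\}\subset L^1$, whose members vanish outside $E_i$.

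Define
$$
(v_\omega(t),W_\omega(t))=\begin{cases}(v_i(t),W_i),&t\in K_i(\omega),\\(\bar v(t),O_0),&\text{otherwise.}\end{cases}
$$

### 4.2. The fixed point

Put $r_*=\min\{r_0,\dots,r_N\}$ and $b=|\bar F|+4\varepsilon\kappa+1/r_*$. Let $X$ be the set of absolutely continuous $z=(x,\ell):I\to\mathbb R^n\times\mathbb R$ with $z(S)=(x_0,0)$ and $|\dot z|\le b$. It is convex and compact in the uniform norm. Denote by $\hat x(t)$ the point of $\bar x(t)+r_*\mathbb B$ nearest to $x(t)$.

For $\alpha=(z,\omega)\in P=X\times\Omega$ set
$$
h_\alpha(t)=h(t,\hat x(t),v_\omega(t),\cdot),\qquad F_\alpha(t)=F(t,\hat x(t),v_\omega(t),\cdot),\qquad W^0_\alpha=W_\omega .
$$
These families are continuous in measure. The remaining hypotheses of Proposition 2.3 follow from Lemma 3.1(a), (H2), (H4), (N1) and (N2). Let $\Gamma_\alpha$ and $\Sigma(\alpha)$ be given by that proposition.

Let $V$ be the cost of $(\bar x,\bar v,\bar w)$, and define

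$$
\mathcal L(\pi,z)=\lambda_0\bigl[\psi_0(\hat x(T))+\ell(T)-V+\tau^2\bigr]+\sum_{j\ge1}\lambda_j\psi_j(\hat x(T))+\sum_j\gamma_j\varphi_j(\hat x(T))+\sum_j\int_Ig_j(t,\hat x(t))\,d\mu_j .
$$

This function is continuous, and linear in $\pi$. Assign to $(z,\pi,q)\in P$ the set of all $(z',\pi',q')\in P$ such that

$$
\dot z'\in\Sigma(z,\pi,q),\qquad\pi'\ \text{maximizes }\mathcal L(\cdot,z)\text{ on }\Pi,\qquad q'\ \text{maximizes }\Lambda((\pi,\cdot),x-\bar x)\text{ on }Q.\tag{4.3}
$$

The values of this multifunction are nonempty and convex. Its graph is closed by Proposition 2.3, since convergence in $X$ implies weak $L^1$ convergence of derivatives. By (T2) it has a fixed point $\alpha=(z,\omega)$, $\omega=(\pi,q)$, which depends on $\tau$.

### 4.3. Limiting procedure

Let $\tau\downarrow0$ along a sequence. Write $y=x-\bar x$, $p=p_\omega$, $K_i=K_i(\omega)$ and $K=\bigcup_iK_i$ at the corresponding fixed points. By Lemma 3.1(b) and (N2),
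$$
|\dot y|\le(1+c)\kappa|y|+r_*^{-1}1_K\quad\text{a.e.}
$$
Since $\operatorname{meas}K=O(\tau)$, Gronwall's inequality gives $\|y\|_C=O(\tau)$. In particular $\hat x=x$ for small $\tau$.

On $I\setminus K$ we apply (3.1) to $(\xi,\xi_0)=\dot z(t)$. After division by $\tau$, this quantity tends to zero a.e. and is dominated by a fixed multiple of $\kappa$. Also $\int_K\kappa|y|\,dt=o(\tau)$. Therefore

$$
\int_Ip\cdot(\dot y-Ay)\,dt=\int_Kp\cdot(\dot x-\bar f)\,dt+o(\tau),\tag{4.4}
$$

$$
\int_I(\dot\ell-\bar L)\,dt\le\int_Id^\circ L_t(y,Ry)\,dt+\int_K(\dot\ell-\bar L)\,dt+o(\tau).\tag{4.5}
$$

The components of $q$ can be maximized separately in (4.3), the last of them by (T3). Hence

$$
\begin{aligned}
\Lambda(\omega,y)={}&\sum_{j\ge0}\lambda_jd^\circ\psi_j(\bar x(T),y(T))+\sum_jd^\circ\varphi_j(\bar x(T),\gamma_jy(T))\\
&+\lambda_0\int_Id^\circ L_t(y,Ry)\,dt+\sum_j\int_I\nabla_xg_j(t,\bar x(t))\cdot y\,d\mu_j .
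\end{aligned}
$$

Combining this with Proposition 2.1, (H5) and (4.5), we obtain
$$
\mathcal L(\pi,z)\le s(\pi)+\Lambda(\omega,y)+\lambda_0\int_K(\dot\ell-\bar L)\,dt+o(\tau).
$$
By (3.3) and (4.4), this becomes
$$
\mathcal L(\pi,z)\le s(\pi)-\sum_i\int_{K_i}(p,-\lambda_0)\cdot(\dot z-\bar F)\,dt+o(\tau).
$$
For a.e. $t\in K_i$, the vector $\dot z(t)$ is a convex combination of values of $F$ that compete in (3.4). So the integrand is at least $G_i(\omega,t)$. Now use (4.2) and the inequality $s(\pi)\le\tau s(\pi)$ to get

$$
\mathcal L(\pi,z)\le\tau\Bigl(s(\pi)-\sum_ie_i(\omega)\Delta_i(\omega)\Bigr)+o(\tau).\tag{4.6}
$$

Recall that $\pi$ maximizes $\mathcal L(\cdot,z)$ on $\Pi$. If the maximum is positive, then $\|\pi\|=1$ by homogeneity, and (4.1) and (4.6) give $\mathcal L(\pi,z)\le-\delta_0\tau+o(\tau)$. This is impossible for small $\tau$. Hence $\mathcal L(\pi',z)\le0$ for every $\pi'\in\Pi$. Test this inequality with a single $\lambda_j=1$, a single $\gamma_j=\pm1$, or a single Dirac measure. It follows that $x$ satisfies all endpoint and state constraints exactly, and that

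$$
\psi_0(x(T))+\ell(T)\le V-\tau^2.\tag{4.7}
$$

It remains to find $w$. For a.e. $t$ we have $\dot z(t)\in\operatorname{co}F(t,x(t),v_\omega(t),\Gamma_\alpha(t))$, where $\Gamma_\alpha(t)$ is a continuum of zeros in $W_\omega(t)$. By (H6) and (N1), $W_\omega(t)$ has property (C) at $(t,x(t),v_\omega(t))$. So (T3) yields a measurable $w(t)\in\overline{W_\omega(t)}$ with
$$
h(t,x,v_\omega,w)=0,\qquad f(t,x,v_\omega,w)=\dot x,\qquad L(t,x,v_\omega,w)\le\dot\ell\quad\text{a.e.}
$$
The running cost is dominated by $b$. Thus $(x,v_\omega,w)$ is admissible, and by (4.7) its cost is at most $V-\tau^2$.

Finally, $\|x-\bar x\|_C$ and $\operatorname{meas}K$ are $O(\tau)$, and outside $K$ we have $v_\omega=\bar v$ and $|w|\le c\|y\|_C$. For small $\tau$ this contradicts Definition 1.1. Theorem 1.3 is proved. $\square$

## 5. Counterexamples

### 5.1. Proof of Theorem 1.5

Identify $\mathbb R^2$ with $\mathbb C$. The state is $x=(a,y,z)\in\mathbb R\times\mathbb C\times\mathbb R$, the controls are $v\in[-1,1]^2$ and $w\in\mathbb C$, and $I=[0,2]$. Put
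$$
\chi(t)=2(1-t)^+,\qquad\rho=(t-1)^+a^2,
$$
and let $P_\rho$ be the nearest point projection onto the disc $\{|w|\le\rho\}$. The problem is to minimize $a(2)$ subject to

$$
\begin{cases}
\dot a=\chi v_1,\qquad\dot y=\chi v_2+w,\qquad\dot z=\chi v_2+|w|^2-\rho^2,\\
h:=w-P_\rho(w+iy)=0,\qquad x(0)=0,\qquad z(2)=0 .
\end{cases}
$$

The data are locally Lipschitz and semialgebraic. Since $|h-w|\le a^2$, hypotheses (H1)–(H5) hold at the zero process, with $h_w$ the identity, $h_x=0$ and $f_x=0$. The differentiability is even uniform in $t$.

The constraint says that $w$ lies in the disc and $iy$ is normal to the disc at $w$. That is,
$$
w=i\rho\,y/|y|\ \text{ if } y\ne0,\qquad|w|\le\rho\ \text{ if } y=0 .
$$
Take any control $v$. On $[0,1]$ we have $w=0$, so $y(1)=z(1)=:\beta\in\mathbb R$. On $[1,2]$ the variable $a$ is constant and $\dot y=w$ is orthogonal to $y$, so $|y|\equiv|\beta|$. There are two cases.

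- If $\beta\ne0$, then $y$ solves the linear equation $\dot y=i\rho y/|\beta|$. Hence $|w|=\rho$ and $z(2)=\beta\ne0$.
- If $\beta=0$, then $y\equiv0$ and $w=\dot y=0$ a.e. on $[1,2]$. Hence $z(2)=-a(2)^4/3$.

In both cases $v$ generates exactly one process. It is admissible only if $\beta=0$ and $a(2)=0$. So the zero process is a global minimizer.

By (1.1), $p\equiv(-\lambda_0,0,-\gamma)$. For $t<1$ we have $h=w$, so the unit disc is essential and has property (C). Condition (1.3) then reads
$$
-\chi(t)(\lambda_0v_1+\gamma v_2)\le0\quad\text{for all } v\in[-1,1]^2 .
$$
This forces $\lambda_0=\gamma=0$, contrary to (b). $\square$

Here continuous data and unique trajectories produce a discontinuous endpoint map. That discontinuity can defeat a multiplier rule is known from finite-dimensional examples [10].

### 5.2. Implicit equations without solutions

The next lemma shows that every arc with nonconvex velocity image can obstruct existence.

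**Lemma 5.1.** *Let $\phi:\mathbb R^k\to\mathbb R^d$ be continuous, and let $J:[0,1]\to\mathbb R^k$ be continuous and injective, with range $\Gamma$. Suppose that $\phi(\Gamma)$ is not convex. Then there is a continuous $\Phi:\mathbb R\times\mathbb R^d\times\mathbb R^k\to\Gamma$ such that the system*
$$
\dot y=\phi(w),\qquad w=\Phi(t,y,w)\quad\text{a.e.},\qquad y(0)=0\tag{5.1}
$$
*has no solution with $y$ absolutely continuous on any interval $[0,t_*]$, $t_*>0$.*

**Proof.** We begin with the loop argument of convex integration [15]. Consider the means $\int_0^1\phi(J(\Theta(s)))\,ds$ over continuous $\Theta:[0,1]\to[0,1]$ with $\Theta(0)=\Theta(1)=0$. Concatenation of rescaled loops shows that they form a convex set. Its closure contains $\phi(\Gamma)$, since a loop may rest at one value most of the time. If all means lay in $\phi(\Gamma)$, then $\phi(\Gamma)$ would be the closure of a convex set. So some loop $\Theta$ has mean $e\notin\phi(\Gamma)$.

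Extend $\Theta$ periodically. There is $C_0$ such that the integral of $\phi(J(\Theta))-e$ over any interval has norm at most $C_0$. Choose numbers $n_j>4^jC_0$, $j\ge1$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[2,4]$ and equal to $0$ outside $(3/2,5)$. Put
$$
\theta(t,\eta)=\sum_{j\ge1}\chi(4^j|\eta|)\,\Theta(n_jt).
$$
At most one term is nonzero at any point. So $\theta$ takes values in $[0,1]$, and it is continuous where $\eta\ne0$.

By Tietze's theorem there is a continuous $\sigma:\mathbb R^k\to[0,1]$ with $\sigma\circ J=\mathrm{id}$. Define
$$
\Phi(t,y,w)=J\bigl((1-\vartheta)\sigma(w)+\vartheta\,\theta(t,\eta)\bigr),\qquad\eta=y-te,\quad\vartheta=\min\{1,|\eta|\}.
$$
This function is continuous everywhere, because $\theta$ is bounded and $\vartheta$ vanishes at $\eta=0$. If $w=\Phi(t,y,w)$, then $w=J(s)$ with $s=(1-\vartheta)s+\vartheta\theta$. Thus $w\in\Gamma$ always, and $w=J(\theta(t,\eta))$ when $\eta\ne0$.

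Suppose (5.1) has a solution, and let $\eta(t)=y(t)-te$. If $\eta\equiv0$, then $e=\phi(w)\in\phi(\Gamma)$, which is false. Hence $|\eta(t_1)|=3\cdot4^{-j}$ for some $t_1$ and $j$. Let $t_0$ be the last time before $t_1$ at which $\eta$ lies outside the open shell $\{2<4^j|\eta|<4\}$. It exists because $\eta(0)=0$, and
$$
|\eta(t_1)-\eta(t_0)|\ge4^{-j}.
$$
On $(t_0,t_1)$, however, $\dot\eta=\phi(J(\Theta(n_jt)))-e$. So $|\eta(t_1)-\eta(t_0)|\le C_0/n_j<4^{-j}$, a contradiction. $\square$

**Corollary 5.2.** *The problem $\dot y=\Phi(t,y,\dot y)$, $y(0)=0$, in $\mathbb R^d$ has a local absolutely continuous solution for every bounded continuous $\Phi$ if and only if $d=1$.*

**Proof.** For $d=1$ apply Theorem 2.4 with $f=w$, $h=w-\Phi$ and $O$ a large interval. Continua in $\mathbb R$ are convex, so property (C) holds. For $d\ge2$ apply Lemma 5.1 with $\phi$ the identity and $\Gamma$ a semicircle. $\square$

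So the assumption of zero-dimensional fixed point sets in [4] can be weakened to property (C), but for $d\ge2$ it cannot be removed.

### 5.3. Proof of Theorem 1.6

Assume (ii). Then $\phi$ maps every continuum onto a segment or a point, and so does $f(t,x,v,\cdot)$. Property (C) therefore holds everywhere, and Theorem 1.3 gives (i).

Now assume that (ii) fails. Suppose that every point had a neighborhood mapped by $\phi$ into a line. Since $\phi$ is nowhere locally constant, that line would be unique and locally independent of the point. By connectedness (ii) would hold. So some point has no such neighborhood. After translating $w$ and absorbing a constant into $f_0$, we may assume that this point is $0$ and that $\phi(0)=0$.

For each $j\ge0$ choose three points of $4^{-j}\mathbb B$ whose images are not collinear. They lie on a simple polygonal arc $\Gamma_j\subset4^{-j}\mathbb B$. The curve $\phi(\Gamma_j)$ has finite length, so it does not contain the triangle spanned by the three images and is not convex. Let $\Phi_j$ be given by Lemma 5.1 for this arc. Then $|\Phi_j|\le4^{-j}$.

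Choose continuous $\beta_j:\mathbb R\to[0,1]$ that equal $1$ when $\frac12\le2^j|a|\le1$ and vanish unless $\frac38<2^j|a|<\frac54$. Distinct indices of the same parity give disjoint supports.

On $[0,3]$ take the state $x=(a,y_0,y_1)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, with $x(0)=0$ and $U=[-1,1]$. Minimize $a(3)$ subject to
$$
\dot a=1_{[0,1)}(t)\,v,\qquad\dot y_i=1_{[1+i,2+i)}(t)\,\phi(w),\quad i=0,1,
$$
and $h=0$, where $h=w$ for $t<1$ and
$$
h=w-\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\beta_j(a)\,\Phi_j(t-1-i,y_i,w)\quad\text{for } t\in[1+i,2+i).
$$
We have $|h-w|\le8a^2$, and the sum is locally finite where $a\neq0$. Hence $h$ is continuous in $(x,w)$, and (H1)–(H5) hold at the zero process with $h_w$ the identity, $h_x=0$ and $f_x=0$.

Suppose a process has $a(1)\ne0$. Since $|a(1)|\le1$, we have $\beta_j(a(1))=1$ for some $j$. Let $i$ be the parity of $j$. Then $y_i(1+i)=0$, and on $[1+i,2+i]$ the pair $(y_i,w)$ solves a time translate of (5.1) with $\Phi=\Phi_j$. This is impossible. So every process has cost zero, and the zero process is a global minimizer.

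There are no endpoint or state constraints, so (b) requires $\lambda_0>0$. By (1.1), $p\equiv(-\lambda_0,0,0)$. For $t<1$, condition (1.3) with $v=-1$ and $O$ the unit ball gives $\lambda_0\le0$. Thus (i) fails. $\square$

We close with an example on the role of the degree in (1.3).

**Example 5.3.** For an integer $j\ge2$, minimize $-x(1)$ subject to
$$
\dot x=w,\qquad x(0)=0,\qquad w\bigl((w-1)^j+x^2\bigr)=0 .
$$
The zero process satisfies (H1)–(H6), and its multipliers are $p\equiv\lambda_0>0$. At $x=0$ the constraint has the regular zero $w=0$ and the irregular zero $w=1$, which gives a larger Hamiltonian. A maximum condition over the closure of the regular controls is therefore satisfied for every $j$.

If $j$ is odd, the zero $w=1$ has index $1$, and Theorem 1.3 shows that the zero process is not a Pontryagin local minimizer. If $j$ is even, the index is $0$. The value $w=1$ is then available only where $x=0$, and $\dot x=0$ a.e. on that set. So the zero process is the only process and is optimal. The requirement that $O$ be essential cannot be omitted from Theorem 1.3, even for polynomial data.

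## Appendix A

Fix $r>0$ and a bounded open set $W\subset\mathbb R^k$, and put $D=r\mathbb B\times\overline W\subset\mathbb R^n\times\mathbb R^k$. By (H1), the map
$$
(t,v)\mapsto(h,F)(t,\bar x(t)+\cdot,v,\cdot)\in C(D;\mathbb R^k\times\mathbb R^{n+1})
$$
is Lebesgue $\times$ Borel measurable, because point evaluations generate the Borel sets of this separable space. The measurability assertions of Section 3 therefore follow from the next lemma.

**Lemma A.1.** *In the spaces of continuous functions on $D$ the following hold.*

- (a) *The set of $h$ such that $W$ is essential for $h(y,\cdot)$ for all $y\in r\mathbb B$ is open.*
- (b) *The function $(h,\psi)\mapsto\min\{\psi(y,w):h(y,w)=0\}$, with $\min\emptyset=+\infty$, is Borel.*
- (c) *The set of $(h,f,L)$ such that $W$ has property* (C) *for all $y\in r\mathbb B$ is Borel.*

**Proof.** Part (a) follows from the compactness of $r\mathbb B\times\partial W$ and the stability of the degree. The function in (b) equals $\sup_j\min_D(\psi+j|h|)$, so it is lower semicontinuous.

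For (c), consider the tuples $\iota=(y,\Gamma,(w_i),(\alpha_i))$, $i=0,\dots,n+1$, where $y\in r\mathbb B$, $\Gamma\subset\overline W$ is a continuum, $w_i\in\Gamma$, $\alpha_i\ge0$ and $\sum\alpha_i=1$. With the Hausdorff metric for $\Gamma$, they form a compact metric space. The functions
$$
b_1=\max_{w\in\Gamma}|h(y,w)|,
$$
$$
b_2=\min_{w\in\overline W}\Bigl\{|h(y,w)|+\Bigl|f(y,w)-\sum_i\alpha_if(y,w_i)\Bigr|+\Bigl(L(y,w)-\sum_i\alpha_iL(y,w_i)\Bigr)^+\Bigr\}
$$
are continuous in $(h,f,L,\iota)$. By Carathéodory's theorem, property (C) fails for some $y$ exactly when $b_1=0$ and $b_2\ge1/j$ for some $\iota$ and some $j$. For fixed $j$, the set of such $(h,f,L)$ is the projection of a closed set along a compact factor, and is closed. The set in (c) is the complement of the union of these closed sets. $\square$
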